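# When Affine Policies Are Exact for Robust Control with Symmetric Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Affine disturbance feedback is the standard tractable substitute for arbitrary feedback in the robust control of constrained linear systems. We show that it loses no feasibility for systems with two states, origin-symmetric polytopic state constraints, box input constraints and disturbances generated by a hypercube. Over any horizon, and with time-varying data, every initial state and first input that some nonlinear policy can handle can also be handled by an affine policy. A single feedback matrix serves all initial states. When the state matrices are invertible, a recursion realizing it can be found in $\mathcal O(N\log N)$ arithmetic operations for horizon $N$. We then classify the time-invariant plants of every order: affine policies are exact for all such constraints and disturbances if and only if $B=0$, $\operatorname{rank}A\le1$ or $\operatorname{rank}[A\ B]\le2$. Two consequences follow. Nonlinear feedback cannot improve the peak-to-peak gain of a square plant of any order with invertible feedthrough, known past disturbances and at most two non-minimum-phase zeros, and this can fail with three. For strictly feasible time-invariant two-state problems, a receding horizon law costing $\mathcal O(N)$ per interior-point iteration is stabilizing on an arbitrarily close approximation of the maximal robust controlled invariant set.

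**Keywords** Constrained control · robust optimization · affine policies · zonotopes · $\ell_1$ optimal control · receding horizon control

## 1 Introduction

### Constrained control and affine policies

We study the problem of keeping the states and inputs of the system

$$x_{i+1}=Ax_i+Bu_i+Ed_i,\qquad \|d_i\|_\infty\le1,$$

within given sets for $N$ steps, whatever the disturbances. Optimizing over arbitrary feedback policies leads to dynamic programming [3] or to a scenario tree of exponential size [20]. The usual alternative is to require that

$$u_i=v_i+\sum_{j=0}^{i-1}U_{i,j}d_j, \tag{1}$$

which gives a convex program with $\mathcal O(N^2)$ variables [2, 12].

Goulart, Kerrigan and Ralph [13] split this program into a nominal control problem and one subproblem for each disturbance component at each time. This reduces the cost of an interior-point iteration to $\mathcal O(N^3)$. They also ask whether the feedback matrix can be restricted further without losing invariance and stability.

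In their decomposition, the subproblem states are the generators of a zonotope, and each generator is steered separately. We use this picture to determine when steering generators separately is as good as arbitrary feedback.

### Known optimality results

The closest earlier result is due to Bertsimas, Iancu and Parrilo [5]. They prove that affine policies are optimal for a *scalar* state with interval inputs, linear control costs and convex state costs. They also give counterexamples to the corresponding statement with additive costs in several dimensions. Other sufficient conditions involve supermodularity [15] or, for two stages, simplex uncertainty sets [4]. For a given multivariable problem, the loss can be bounded numerically [14].

On an infinite horizon the question belongs to $\ell_1$ optimal control. Dahleh and Shamma [11] showed that nonlinear control brings no benefit in certain special cases, or under a smoothness restriction. Stoorvogel [22] showed that in general it can be strictly better. Invariant set methods produce static nonlinear laws [8, 21]. We know of no earlier exactness theorem covering all two-state plants with symmetric constraints, or of a characterization of the plants for which affine policies are always exact.

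### Exactness and its limits

Assume origin-symmetric state constraints and box inputs. Our main results are the following.

- With two states, affine policies are exact for every horizon and arbitrary time-varying data, and one matrix $\mathbf U^\star$ works for all initial states (Theorem 1). The theorem also admits certain mixed constraints, through which it contains the theorem of [5] for piecewise affine costs.
- A time-invariant plant of any order is exact for all symmetric constraints and hypercube disturbances precisely when $B=0$, $\operatorname{rank}A\le1$ or $\operatorname{rank}[A\ B]\le2$ (Theorem 3).
- For a time-invariant two-state plant, one time-invariant disturbance response attains the whole maximal robust controlled invariant set (Theorem 4).

Exactness here refers to constraint satisfaction, and hence to peak costs. We do not claim it for general additive costs, including the nominal quadratic cost of [13].

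The geometric tool is classical: an inclusion between planar zonotopes is always induced by a linear map between the generating cubes. This is a form of Blackwell's comparison theorem for experiments with two hypotheses [6]; see also [10]. Sadraddini and Tedrake [18] use such maps as sufficient conditions for containment, and report a counterexample in three dimensions but none in two. Erosion of zonotopes is studied in [1]. Control in generator coordinates appears in [19], and linear realization through an enlarged state in [7]. Our contribution is to show that the entire planar dynamic program, with its disturbances and state constraints, can be expressed linearly in these coordinates.

### Contents

Section 2 defines exactness. Section 3 proves it in the plane and gives the algorithm. Section 4 contains the classification and the infinite and receding horizon results. Section 5 gives a worked example and counterexamples, and Section 6 concludes. The geometric lemmas are proved in Appendix A.

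*Notation:* $\|\cdot\|$ is the $\infty$-norm of a vector or the largest absolute row sum of a matrix, $\operatorname{abs}(\cdot)$ acts entrywise, and $\|x\|_Q^2:=x'Qx$. We write $Z(G):=\{Ga\mid\|a\|\le1\}$ and call the columns of $G$ *generators*. The erosion of $K$ by $W$ is $K\ominus W:=\{y\mid y+W\subseteq K\}$. A set $S$ is *symmetric* if $S=-S$, and a *slab* is a set $\{x\mid|c'x|\le\beta\}$ with $\beta\ge0$. Polygons and polytopes are compact and convex, and may have empty interior.

## 2 Problem Statement

Consider the system

$$x_{i+1}=A_ix_i+B_iu_i+E_id_i,\qquad\|d_i\|\le1, \tag{2}$$

with $x_i\in\mathbb R^n$ and any number of inputs and disturbances. The constraints are

$$x_i\in X_i\quad(0\le i\le N),\qquad\|u_i\|\le1\quad(0\le i<N). \tag{3}$$

The following assumption is in force throughout.

**Assumption 1** Each $X_i$ is a nonempty symmetric polytope.

For $n=2$, Theorem 1 also allows the input bound at any stage to be replaced by mixed constraints on the components $u_i^{(j)}$ of the form

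$$(c_i'A_ix_i,\;u_i^{(j)})\in S_{i,j}\ \text{ for all }j,\qquad c_i\ne0,\quad c_i'B_i=0, \tag{4}$$

where the $S_{i,j}$ are nonempty symmetric polygons. Thus the input limits may depend on a coordinate that the input does not directly move. We write either kind of input constraint as $(A_ix_i,u_i)\in\mathcal U_i$.

### 2.1 Arbitrary Policies

A *policy* chooses $u_i$ as an arbitrary function of $x_0,d_0,\dots,d_{i-1}$. This includes every state feedback policy with memory. A policy is *admissible* if the constraints hold for all disturbance sequences.

Starting from $K_N:=X_N$, define

$$\begin{aligned}
L_i&:=K_{i+1}\ominus Z(E_i),&\mathcal G_i&:=\{(y,u)\in\mathcal U_i\mid y+B_iu\in L_i\},\\
P_i&:=\{y\mid\exists u:(y,u)\in\mathcal G_i\},&K_i&:=\{x\in X_i\mid A_ix\in P_i\}.
\end{aligned} \tag{5}$$

These sets are symmetric polytopes, and all are nonempty if $K_0$ is. By backward induction, $K_i$ is the set of states from which the remaining constraints can be guaranteed. The pairs $(x_0,u_0)$ that begin an admissible policy therefore form the set

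$$\mathcal C_N:=\{(x,u)\mid x\in X_0,\ (A_0x,u)\in\mathcal G_0\}.$$

### 2.2 Affine Policies

For a strictly block lower triangular matrix $\mathbf U=(U_{i,j})$, let $\mathcal C_N(\mathbf U)$ be the set of pairs $(x,v_0)$ for which some $v_1,\dots,v_{N-1}$ make (1) admissible. Then

$$\mathcal C_N(\mathbf U)\subseteq\mathcal C_N^{df}:=\bigcup_{\mathbf U}\mathcal C_N(\mathbf U)\subseteq\mathcal C_N.$$

We call affine policies *exact* if $\mathcal C_N^{df}=\mathcal C_N$.

When each $E_i$ has full column rank, the disturbances can be recovered linearly from the states and inputs, and (1) is the policy class of [13]. Otherwise (1) can be implemented with any $d_i$ in the unit cube that explains the observed $E_id_i$, but it need not be affine in that observation.

Once $\mathbf U$ is fixed, admissibility is a nominal control problem with tightened constraints. With a stagewise quadratic cost and bounded stage dimensions, an interior-point iteration for this problem costs $\mathcal O(N)$ [17].

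## 3 Linear Structure in the Planar Problem

A symmetric polygon is a zonotope. To obtain generators, follow its boundary from a vertex to the opposite vertex and halve each edge. After parallel generators are merged and zero generators removed, the generators are unique up to sign and order.

We first describe how generators change under intersection with a slab and erosion by a segment. Choose linear coordinates $(\xi,\eta)$ in which the slab or segment is vertical. Write the generators of a symmetric polygon $K$ as

$$(0,\eta_0)\quad\text{and}\quad\omega_k(1,s_k),\quad k=1,\dots,q,$$

where $\eta_0\ge0$, $\omega_k>0$ and $s_1<\dots<s_q$. Put $\Omega:=\sum_k\omega_k$. Divide $[0,\Omega]$ into consecutive intervals $I_k$ of lengths $\omega_k$, and set $s(t):=s_k$ on $I_k$.

For $\tau\in[0,\Omega/2]$, let $\alpha_k^-,\alpha_k^0,\alpha_k^+$ be the fractions of $I_k$ lying in $[0,\tau]$, $[\tau,\Omega-\tau]$ and $[\Omega-\tau,\Omega]$. Define the continuous nondecreasing function

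$$h(\tau):=\eta_0+\int_0^\tau\big(s(\Omega-t)-s(t)\big)\,dt.$$

Let $K^\tau$ be the polygon with generators $(0,h(\tau))$ and $\alpha_k^0\omega_k(1,s_k)$, $k=1,\dots,q$.

We need three preliminary results, proved in Appendices A.1–A.3.

**Lemma 1** *(i) $K\cap\{|\xi|\le\Omega-2\tau\}=K^\tau$. A point with coefficients $\tilde a$ in the generators of $K^\tau$ has coefficients*

$$a_0=\tilde a_0,\qquad a_k=\alpha_k^0\tilde a_k+(\alpha_k^+-\alpha_k^-)\tilde a_0 \tag{6}$$

*in those of $K$, and $\|a\|\le\|\tilde a\|$.*

*(ii) Let $e=(0,\varepsilon)$ with $\varepsilon>0$. If $h(\Omega/2)<\varepsilon$, then $K\ominus Z(e)$ is empty. Otherwise let $\tau$ be least with $h(\tau)\ge\varepsilon$. Then $K\ominus Z(e)$ is obtained from $K^\tau$ by shortening its vertical generator to $(0,h(\tau)-\varepsilon)$.*

**Lemma 2** (cf. [6, 10]) *If $Z(H)\subseteq Z(G)$ and $\operatorname{rank}G\le2$, then $H=G\Gamma$ for some $\Gamma$ with $\|\Gamma\|\le1$.*

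**Lemma 3** *Let $n=2$ and $L_i\neq\emptyset$. For either kind of input constraint, there are matrices $Y_i,V_i$ such that $Z(Y_i)=P_i$ and $(Y_ia,V_ia)\in\mathcal G_i$ whenever $\|a\|\le1$.*

### 3.1 Exactness

**Theorem 1** *Let $n=2$, let Assumption 1 hold, and let each stage have the box input constraint in (3) or the mixed constraints (4). Then there is a single matrix $\mathbf U^\star$ such that*

$$\mathcal C_N(\mathbf U^\star)=\mathcal C_N^{df}=\mathcal C_N.$$

*Proof* We may assume $K_0\ne\emptyset$. Write $K_i=Z(G_i)$ and $L_i=Z(H_i)$. We apply Lemma 2 three times at each stage.

First, $L_i+Z(E_i)\subseteq K_{i+1}$, so

$$[H_i\ \ E_i]=G_{i+1}[\Lambda_i\ \ \Theta_i],\qquad\|[\Lambda_i\ \ \Theta_i]\|\le1. \tag{7}$$

Second, $A_iK_i\subseteq P_i=Z(Y_i)$, so $A_iG_i=Y_i\Xi_i$ with $\|\Xi_i\|\le1$. Put $F_i:=V_i\Xi_i$. By Lemma 3,

$$(A_iG_ia,\;F_ia)\in\mathcal G_i\quad\text{whenever }\|a\|\le1. \tag{8}$$

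Third, (8) gives $Z(A_iG_i+B_iF_i)\subseteq L_i$, so $A_iG_i+B_iF_i=H_i\Psi_i$ with $\|\Psi_i\|\le1$. With $\Gamma_i:=\Lambda_i\Psi_i$, we obtain

$$A_iG_i+B_iF_i=G_{i+1}\Gamma_i,\qquad E_i=G_{i+1}\Theta_i,\qquad\|[\Gamma_i\ \ \Theta_i]\|\le1. \tag{9}$$

Now take $(x,u_0)\in\mathcal C_N$, and write $A_0x+B_0u_0=H_0\bar a$ with $\|\bar a\|\le1$. Apply $u_0$, and afterwards use

$$a_1=\Lambda_0\bar a+\Theta_0d_0,\qquad u_i=F_ia_i,\qquad a_{i+1}=\Gamma_ia_i+\Theta_id_i. \tag{10}$$

By (7), (9) and induction, $x_i=G_ia_i$ and $\|a_i\|\le1$ for all $i\ge1$ and all disturbances. Hence $x_i\in K_i\subseteq X_i$, and (8) gives the input constraints. The policy (10) has the form (1) with

$$U^\star_{i,j}=F_i\Gamma_{i-1}\cdots\Gamma_{j+1}\Theta_j,$$

which does not depend on $(x,u_0)$. ∎

*Remark 1* In this setting, affine and arbitrary policies tolerate the same largest multiple of the disturbance set. They also have the same min-max value for any cost that is a maximum of polyhedral seminorms of individual states and weighted magnitudes of individual input components. Indeed, a bound on such a cost is another constraint of the permitted form.

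*Remark 2* Theorem 1 contains the theorem of [5] for piecewise affine costs. There the state $\xi$ is scalar, the inputs and disturbances lie in intervals, and the cost is $\sum_i(\kappa_iu_i+g_i(\xi_{i+1}))$ with each $g_i$ convex.

Centre and normalize the intervals by subtracting the midpoint trajectory, and let $\gamma$ be the resulting min-max value. Let $\rho$ bound all reachable $|\xi_i|$, and let $R\ge g_i$ on $[-\rho,\rho]$ for all $i$. Add a second state $\eta$ and split each period into two stages. The first updates $\xi$ and adds $\kappa_iu_i$ to $\eta$. The second adds to $\eta$ a new input $\zeta_i$ subject to

$$|\xi|\le\rho,\qquad g_i(\xi)-R\le\zeta_i\le R-g_i(-\xi).$$

This constraint has the form (4). Start from a large $\eta_0$, require $|\eta|\le\eta_0+\gamma-NR$ at the end, and take all other state bounds large. The optimal nonlinear policy is admissible with $\zeta_i=g_i(\xi_{i+1})-R$. Theorem 1 then gives affine inputs, and affine majorants $\zeta_i+R$ of the state costs, whose total cost is at most $\gamma$.

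### 3.2 Computing the Policy

The matrix $\mathbf U^\star$ has $\mathcal O(N^2)$ entries, but it can be chosen to have a much shorter description.

**Theorem 2** *Let $n=2$, with box inputs and invertible $A_i$, and let each $X_i$ be given as an intersection of slabs. Let $S$ be $N$ plus the total number of slabs and of columns of the $B_i$ and $E_i$. In $\mathcal O(S\log S)$ arithmetic operations and comparisons, one can either establish that $K_0=\emptyset$ or construct a linear recursion realizing a matrix $\mathbf U^\star$ as in Theorem 1. Initializing the recursion and running it over the whole horizon takes $\mathcal O(S)$ operations.*

*Proof* In the coordinates $(A_{i-1}\cdots A_0)^{-1}x_i$ we have $A_i=I$. Obtain generators for $K_N$ by cutting the parallelogram defined by two independent slabs of $X_N$ with its other slabs. Then, for $i=N-1,\dots,0$, update the generator list as follows:

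1. Erode by each column of $E_i$, using Lemma 1(ii). Stop if the result is empty.
2. Append the columns of $-B_i$, merging parallel generators.
3. Cut by each slab of $X_i$, using Lemma 1(i).

This evaluates (5). For each operation, record a rule expressing the old coefficients in terms of the new ones. For a cut the rule is (6). For a merge, both old coefficients equal the new one, up to sign. For an erosion it is (6) with

$$\tilde a_0=\Big(1-\frac{\varepsilon}{h(\tau)}\Big)\hat a_0+\frac{\varepsilon}{h(\tau)}\,d,$$

where $\hat a_0$ is the coefficient of the shortened generator and $d$ is the corresponding disturbance component. Every rule is linear and preserves the unit cube.

To run the policy, evaluate the rules in reverse order and read $u_i$ from the coefficients of the columns of $-B_i$. The input $u_i$ is read before $d_i$ is needed. At each stage the coefficients represent the actual state, so the policy is admissible. The recursion can start from any point of $K_0$ or $L_0$, with the same dependence on the disturbances. Initial coefficients are found in $\mathcal O(S)$ operations by interpolating between the ends of a vertical chord, which are given in Appendix A.1.

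For the operation count, orient all generators into a fixed half-plane. Store them by direction in a balanced search tree with subtree sums. The half-width $\Omega$ in any direction is then available in $\mathcal O(\log S)$ operations. A cut or erosion scans the cyclic list in both directions, starting from the direction of the slab or segment. Apart from a bounded number, every generator scanned is deleted, and the coefficients of unscanned generators do not change. An operation with $k$ deletions thus costs $\mathcal O((1+k)\log S)$ and records rules of size $\mathcal O(1+k)$. Each operation creates at most one generator, so there are $\mathcal O(S)$ deletions in total. ∎

## 4 Time-Invariant Systems

In this section $A,B,E$ are constant, the inputs satisfy $\|u_i\|\le1$, and $X_i=X$ for $i<N$. We write $W:=Z(E)$.

### 4.1 Classification in Every Dimension

Call $(A,B)$ *universally exact* if $\mathcal C_N^{df}=\mathcal C_N$ for every $N$, every $E$, and all symmetric polytopes $X$ and $X_N$.

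**Theorem 3** *A pair $(A,B)$ of any dimensions is universally exact if and only if*

$$B=0,\qquad\text{or}\qquad\operatorname{rank}A\le1,\qquad\text{or}\qquad\operatorname{rank}[A\ \ B]\le2. \tag{11}$$

*If (11) fails, there is an instance with $N=2$ and $E$ of full column rank in which $x_0=0$ has an admissible policy but no admissible affine policy. In particular, when $A$ is invertible and $B\neq0$, universal exactness is equivalent to $n\le2$.*

*Proof* Suppose that (11) holds, and let $(x,u_0)\in\mathcal C_N$. We construct matrices $T_i$ with $Z(T_i)\subseteq K_i$ and $x_i=T_i\theta_i$, where $\theta_i:=(1,d_0,\dots,d_{i-1})$. By symmetry of $L_0$ we can take $T_1:=[Ax+Bu_0\ \ E]$. Given $T_i$, it suffices to find $J$ with

$$\|J\|\le1,\qquad Z(AT_i+BJ)\subseteq L_i,$$

and to set $u_i:=J\theta_i$ and $T_{i+1}:=[AT_i+BJ\ \ E]$. We know that $Z(AT_i)\subseteq L_i+Z(B)$.

- If $B=0$, take $J=0$.
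- If $\operatorname{rank}A\le1$, write $AT_i=yt'$ with $\|t\|_1=1$. Then $y\in Z(AT_i)$, so $y+Bu\in L_i$ for some $\|u\|\le1$. Take $J=ut'$.
- If $\operatorname{rank}[A\ B]\le2$, write $L_i\cap\operatorname{range}[A\ B]=Z(H)$. Then $Z(AT_i)\subseteq Z([H\ \ {-B}])$, and Lemma 2 gives $AT_i=H\Psi-BJ$ with $\|\Psi\|,\|J\|\le1$.

Now suppose that (11) fails. Let $\sigma_k\in\{\pm1\}^3$ have its only positive entry in position $k$. The vertices of the cube are $\pm\sigma_1,\pm\sigma_2,\pm\sigma_3,\pm\mathbf 1$, and $\sigma_1+\sigma_2+\sigma_3=-\mathbf 1$. We claim that there are a column $b$ of $B$, a matrix $\bar E\in\mathbb R^{n\times3}$ of full column rank, and vectors $c_1,c_2,c_3$ such that

$$c_k'b=1,\qquad(\sigma_k)_l\,(c_k'A\bar E)_l\ge1\qquad(k,l=1,2,3). \tag{12}$$

Denote the columns of $A\bar E$ by $p_1,p_2,p_3$. There are two cases.

- Some column $b$ lies outside $\operatorname{range}A$. Choose independent $p_1,p_2\in\operatorname{range}A$ and put $p_3=-p_1-p_2$. As $A$ is singular, these vectors have independent preimages. Choose $c_k$ to equal $1$ on $b$, $2$ on $p_k$ and $-1$ on the other two vectors.
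- All columns of $B$ lie in $\operatorname{range}A$, so $\operatorname{rank}A\ge3$. Take a nonzero column $b$ and independent $p_1,p_2,p_3\in\operatorname{range}A$ with sum $b$. Choose $c_k$ to equal $3$ on $p_k$ and $-1$ on the other two vectors.

This proves (12). Put $E:=\rho\bar E$ with $\rho\ge\max_k\|B'c_k\|_1$. Let $u(\sigma_k)$ minimize $c_k'Bu$ over the unit cube, and set $u(-\sigma_k):=-u(\sigma_k)$ and $u(\pm\mathbf 1):=0$. Define

$$L:=\operatorname{conv}\{AE\sigma+Bu(\sigma)\mid\sigma\in\{\pm1\}^3\},\qquad X_2:=L+W,$$

and take $X\supseteq W$. From $x_0=0$, an admissible policy sets $u_0=0$, writes $d_0$ as a convex combination of vertices, and takes $u_1$ to be the same combination of the $u(\sigma)$.

By (12), every vertex $\sigma\ne\sigma_k$ satisfies $c_k'AE\sigma\le c_k'AE\sigma_k-2\rho$. The choice of $\rho$ therefore gives

$$\max_{y\in L}|c_k'y|=c_k'AE\sigma_k-\|B'c_k\|_1. \tag{13}$$

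Suppose that $u_0=v_0$, $u_1=v_1+Ud_0$ were admissible. Then $\|U\|\le1$. Since $X_2\ominus W=L$, we also have

$$ABv_0+Bv_1\pm(AE+BU)\sigma_k\in L.$$

Applying $c_k'$ to half the difference of these points and using (13) yields $c_k'BU\sigma_k\le-\|B'c_k\|_1$. Hence the component of $U\sigma_k$ corresponding to $b$ equals $-1$ for each $k$. The same component of $U\mathbf 1$ then equals $3$, which contradicts $\|U\|\le1$. ∎

### 4.2 The Infinite Horizon

Let $K_\infty$ be the set of states from which some policy guarantees $x_i\in X$ and $\|u_i\|\le1$ for all time. Because the constraints are compact, it is the intersection of the finite horizon sets $K_0$ obtained with $X_N=X$, and it is the maximal robust controlled invariant subset of $X$ [3]. It is compact, convex and symmetric, but need not be a polygon.

**Theorem 4** *Let $n=2$, with symmetric $X$ and box inputs, and suppose $K_\infty\ne\emptyset$. There are matrices $U_1,U_2,\dots$ such that, for every $x\in K_\infty$, some sequence $(v_i)$ makes*

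$$u_i=v_i+\sum_{j<i}U_{i-j}d_j \tag{14}$$

*admissible for all time. For $x=0$ one can take $v=0$. The impulse responses from $d$ to $x$ and $u$ are absolutely summable.*

*Proof* With $X_N=X$, the sets in (5) depend only on the number of remaining stages. Choose the matrices in the proof of Theorem 1 to depend only on that number too. The resulting matrices $\mathbf U^N$ have entries in $[-1,1]$ and satisfy $U^N_{i+1,j+1}=U^{N-1}_{i,j}$.

Average the leading $T\times T$ blocks of $\mathbf U^{T+1},\dots,\mathbf U^{2T}$. Consecutive blocks on a diagonal of this average differ entrywise by at most $2/T$. A subsequence therefore converges entrywise to a block Toeplitz matrix $(U_{i-j})$.

Fix $x\in K_\infty$ and average the corresponding offsets in the same way. By convexity, the averaged policy is admissible for $T$ steps. The offsets are bounded, so they converge along a further subsequence. Each constraint is a closed condition on finitely many coefficients, and so holds in the limit.

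For $x=0$, symmetry makes $-v$ admissible along with $v$, and convexity gives $v=0$. Boundedness of $x$ and $u$ for all bounded disturbances then gives absolute summability. ∎

Theorem 4 also has consequences for plants of higher order.

**Corollary 1** *Consider a plant of any order with $x_0=0$ and output $z=Cx+Du$, where $D$ is square and invertible. Suppose that $A-BD^{-1}C$ has at most two eigenvalues of modulus at least one, counted with multiplicity. Let $\gamma>0$. If some policy keeps $x$ uniformly bounded and guarantees $\|z_i\|\le\gamma$ for all $i$, then so does a linear time-invariant policy $u_i=\sum_{j<i}U_{i-j}d_j$.*

*Proof* Use $z/\gamma$ as the input, so that the state matrix becomes $A-BD^{-1}C$. Split the state into a Schur stable part and a part of dimension at most two, adding zero states to the latter if necessary. The given policy keeps the latter in some symmetric box. By Theorem 4, so does a linear time-invariant policy with $\|z_i\|\le\gamma$. The stable part is driven by bounded signals and stays bounded. Finally, $u=D^{-1}(z-Cx)$ is a strictly causal, linear and time-invariant function of $d$. ∎

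The eigenvalues in Corollary 1 are the invariant zeros of $(A,B,C,D)$. The case $C=0$, $D=I$ covers input saturation for any plant with at most two poles on or outside the unit circle.

### 4.3 A Receding Horizon Control Law

We now return to the question in [13] about restricting the feedback matrix. For two states, it can be fixed off-line. The resulting scheme and its shifting argument are of the standard constraint tightening type [9, 16]. What is new is the size of its domain.

Let $K\subseteq X$ be a symmetric polygon with nonempty interior, and let $0<\lambda\le1$. Call $K$ *$\lambda$-contractive* if each $x\in K$ has an input $\|u\|\le1$ with $Ax+Bu+W\subseteq\lambda K$. Write $K=Z(G)$. One stage of the proof of Theorem 1, with target $Z(\lambda G)$, gives

$$AG+BF=G\Gamma,\quad E=G\Theta,\quad\|F\|\le1,\quad\|[\Gamma\ \ \Theta]\|\le\lambda. \tag{15}$$

Express the state and input constraints as $\operatorname{abs}(Cx+Du)\le b$, and define

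$$M:=CG+DF,\qquad\delta_i:=\sum_{j=0}^{i-1}\operatorname{abs}(M\Gamma^j\Theta)\mathbf 1.$$

Take $Q,R\succ0$. If $\Gamma$ is Schur, as it is when $\lambda<1$, let $P$ solve $P-\Gamma'P\Gamma=G'QG+F'RF$. Otherwise let $P=0$. For $N\ge1$, consider

$$\begin{aligned}
V(x):=\min_{\hat x,v,a}\quad&\|\Gamma^Na\|_P^2+\sum_{i=0}^{N-1}\big(\|\hat x_i\|_Q^2+\|v_i\|_R^2\big)\\
\text{subject to}\quad&\hat x_0=x,\quad\hat x_{i+1}=A\hat x_i+Bv_i,\\
&\operatorname{abs}(C\hat x_i+Dv_i)\le b-\delta_i\quad(0\le i<N),\\
&\hat x_N=G\Gamma^Na,\quad\|a\|\le1.
\end{aligned} \tag{16}$$

The control law applies an optimal $v_0$. For fixed $K$ this program is banded, and an interior-point iteration costs $\mathcal O(N)$.

**Theorem 5** *Let $n=2$, with symmetric $X$ and box inputs, and let $K$ be $\lambda$-contractive.*

*(i) Problem (16) is feasible on $K$. From any feasible state it remains feasible in closed loop, and the constraints hold for all disturbances.*

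*(ii) If $\Gamma$ is Schur, the closed loop is input-to-state stable on its feasible set.*

*(iii) Suppose that $K_\infty$ remains nonempty when $W$ is enlarged to $W+[-\varepsilon,\varepsilon]^2$ for some $\varepsilon>0$. Then for every $\kappa\in(0,1)$ one can choose $K\supseteq\kappa K_\infty$ with $\lambda<1$.*

*Proof* (i) By (15), the unit cube is robustly invariant for $a^+=\Gamma a+\Theta d$, and $\operatorname{abs}(Ma)\le b$ on it. Maximizing each row over the disturbances gives

$$\operatorname{abs}(M\Gamma^ia)+\delta_i\le b\qquad(\|a\|\le1,\ i\ge0). \tag{17}$$

Hence $(\hat x_i,v_i)=(G\Gamma^ia,F\Gamma^ia)$ is feasible for $x=Ga\in K$.

Extend any feasible solution to $i\ge N$ by these same formulas. By (17), the extension satisfies the tightened constraints at all times. At the successor state, take

$$\hat x_i^+=\hat x_{i+1}+G\Gamma^i\Theta d,\qquad v_i^+=v_{i+1}+F\Gamma^i\Theta d,\qquad a^+=\Gamma a+\Theta d. \tag{18}$$

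The dynamics and terminal constraints follow from (15). The remaining constraints follow from $\delta_{i+1}-\delta_i=\operatorname{abs}(M\Gamma^i\Theta)\mathbf 1$.

(ii) The objective is the squared weighted $\ell_2$ norm of the extended sequence. The triangle inequality applied to (18) gives

$$\sqrt{V(x^+)}\le\sqrt{V(x)-\|x\|_Q^2}+\|\Theta d\|_P.$$

We also have $\|x\|_Q^2\le V(x)\le\beta\|x\|_Q^2$ for some $\beta>1$. On $K$, the upper bound follows by scaling the feasible point in (i). Outside $K$ it follows because $V$ is bounded on the feasible set and $K$ is a neighbourhood of the origin. Therefore

$$\sqrt{V(x^+)}\le\sqrt{1-1/\beta}\,\sqrt{V(x)}+\|\Theta d\|_P,$$

and iterating proves the claim.

(iii) Let $K_\infty^\varepsilon$ be the maximal set for the enlarged disturbance. For $\theta\in(0,1)$ put $\bar K:=(1-\theta)K_\infty+\theta K_\infty^\varepsilon\subseteq X$. By convexity, every point of $\bar K$ has an admissible input for which all successors $y$ satisfy $y+[-\theta\varepsilon,\theta\varepsilon]^2\subseteq\bar K$.

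Choose $r$ with $X\subseteq[-r,r]^2$ and put $\mu:=\theta\varepsilon/r$. All these successors lie in $\bar K/(1+\mu)$. For $0<\nu<\mu$, take a symmetric polygon with $\bar K/(1+\nu)\subseteq K\subseteq\bar K$. It is contractive with $\lambda=(1+\nu)/(1+\mu)<1$, and it contains $\frac{1-\theta}{1+\nu}K_\infty$. Now take $\theta$ and $\nu$ small. ∎

## 5 Examples

**A double integrator.** Let

$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\4\end{bmatrix},\quad E=\begin{bmatrix}0\\2\end{bmatrix},\quad X=[-3,3]\times[-4,4].$$

For $x=(\xi,\eta)$, the position constraints at times $0,1,2$ require $|\xi|\le3$, $|\xi+\eta|\le3$ and $|\xi+2\eta|\le5$. This hexagon is $Z(G)\subseteq X$, and (15) holds with $\lambda=1$ for

$$G=\begin{bmatrix}0&-1&-2\\2&1&1\end{bmatrix},\quad F=\begin{bmatrix}-\tfrac34&-\tfrac14&0\end{bmatrix},\quad\Gamma=\begin{bmatrix}0&0&0\\0&0&1\\-1&0&0\end{bmatrix},\quad\Theta=\begin{bmatrix}1\\0\\0\end{bmatrix}.$$

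The hexagon is therefore $K_\infty$, and all of it is attained by policies

$$u_i=v_i-\tfrac34d_{i-1}+\tfrac14d_{i-3}.$$

Since $\Gamma^3=0$, the law (16) is stabilizing on all of $K_\infty$ for every $N$. No static linear law keeps $K_\infty$ invariant. Invariance forces $u=-\frac12$ at $(3,0)$ and $u=-1$ at $(1,2)$, and linearity then gives $u=-\frac76$ at $(-3,4)$.

**Three unstable modes.** Let $A=2I_3$, $E=I_3$ and $z=u$, and let $B$ have columns $\mathbf 1,\sigma_1,\sigma_2,\sigma_3$. These columns sum to zero, so twice each column belongs to $Z(B)$. Hence $[-2,2]^3\subseteq Z(B)$. A nonlinear policy can solve $Bu_i=-2x_i$ at every step, and achieves $\gamma=1$.

Under a linear time-invariant policy with bounded state, the response to an impulse in the $k$th disturbance must satisfy $e_k+\sum_{i\ge1}2^{-i}BU_ie_k=0$. Its $k$th row gives $\sum_i\|U_ie_k\|_1\ge2$. The three disturbances thus impose a total of at least $6$ on four inputs, so $\gamma\ge\frac32$. The number two in Corollary 1 cannot be increased.

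**Asymmetric constraints.** Let $x_1=(\xi,\eta)$ range over the zonotope $|\xi|+|\eta|\le1$ as a result of the first disturbance. Let $x_2=(\xi,\eta+u_1)$ with $|u_1|\le1$, and take $X_2=\{(\xi,\eta)\mid|\xi|\le\eta\le1\}$. The policy $u_1=|\xi|-\eta$ is admissible. Every admissible policy has $u_1=1$ at $(\pm1,0)$ and $(0,-1)$. An affine one is therefore identically $1$, and fails at $(0,1)$. Symmetry cannot be dropped from Theorem 1.

**General mixed constraints.** Let $p_1,p_2,p_3$ span the plane and sum to zero. Suppose three successive scalar disturbances produce the state $[p_1\ p_2\ p_3]d$, and require $(x,u)\in\operatorname{conv}\{\pm(2p_k,1)\mid k=1,2,3\}$. Every reachable state has an admissible input. However, $u(\pm\sigma_k)=\pm1$ is forced, so an affine policy has $u(\mathbf 1)=-3$ and fails. Thus (4) cannot be replaced by arbitrary symmetric mixed constraints.

## 6 Conclusions and Future Work

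For two-state systems with symmetric state constraints and box inputs, the quadratic program of [13] admits exactly the initial states and first inputs allowed by arbitrary feedback. The same remains true when its feedback matrix is fixed off-line at a suitable value. Among time-invariant plants of all orders, condition (11) describes precisely when exactness holds for every choice of symmetric constraints and hypercube disturbances.

Several questions remain. Fixing the feedback matrix preserves feasibility but may raise the nominal cost, and we have not bounded this increase. The counterexamples in Theorem 3 use terminal and disturbance sets tailored to the plant, so higher-order plants may still be exact for narrower families of constraints, as Corollary 1 illustrates. A classification for coordinate boxes would be of particular practical value.

## A Planar Zonotopes

### A.1 Cutting and Eroding (Proof of Lemma 1)

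By definition,

$$\sum_k(\alpha_k^+-\alpha_k^-)\,\omega_k(1,s_k)=(0,\;h(\tau)-\eta_0).$$

Thus (6) preserves the represented point. It does not increase the norm, because $\alpha_k^-+\alpha_k^0+\alpha_k^+=1$. Hence $K^\tau\subseteq K$. Also $K^\tau$ lies in the slab, since $\sum_k\alpha_k^0\omega_k=\Omega-2\tau$.

Conversely, $K$ consists of the points

$$a_0(0,\eta_0)+\int_0^\Omega a(t)\,(1,s(t))\,dt,\qquad|a_0|\le1,\quad|a(t)|\le1.$$

Fix a first coordinate $\xi$ with $|\xi|\le\Omega-2\tau$. Since $s$ is nondecreasing, the second coordinate is largest when $a_0=1$ and $a(t)$ switches from $-1$ to $+1$ at $t=(\Omega-\xi)/2$. This switching point lies in $[\tau,\Omega-\tau]$. The top of the vertical chord at $\xi$ therefore belongs to $K^\tau$, with $\tilde a_0=1$. By symmetry so does the bottom of every such chord, and convexity proves (i).

By (i), the vertical chord of $K$ at $|\xi|=\Omega-2\tau$ has length $2h(\tau)$. If $h(\Omega/2)<\varepsilon$, no chord contains a translate of $Z(e)$. Otherwise the chords that do are exactly those in $K^\tau$, for the stated $\tau$. Hence $K\ominus Z(e)=K^\tau\ominus Z(e)$. Since $K^\tau$ is the sum of $Z(e)$ and the shortened zonotope, (ii) follows. ∎

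### A.2 Lifting an Inclusion (Proof of Lemma 2)

Work in a plane containing $Z(G)$. The symmetric polygon $Z(H)$ is an intersection of finitely many slabs. Cut $Z(G)$ by each in turn, merging parallel generators and discarding zero ones. Composing the coefficient rules gives a matrix $\tilde G=G\tilde\Gamma$ with $\|\tilde\Gamma\|\le1$ and $Z(\tilde G)=Z(H)$, whose columns are nonzero and pairwise nonparallel.

By uniqueness of merged generators, each nonzero column of $H$ is a multiple of one column of $\tilde G$. For each column of $\tilde G$, the absolute values of these multiples sum to one. Thus $H=\tilde G\hat\Gamma$ with $\|\hat\Gamma\|\le1$, and we take $\Gamma=\tilde\Gamma\hat\Gamma$. ∎

### A.3 Lifting the Input Constraints (Proof of Lemma 3)

Drop the stage index. For box inputs, write $L=Z(H)$ and take $Y=[H\ \ {-B}]$ and $V=[0\ \ I]$.

For (4), use coordinates $y=(\xi,\eta)$ with $\xi=c'y$. The columns of $B$ are then vertical. After changing the signs of inputs, and reflecting the sets $S_j$ accordingly, they equal $(0,-\beta_j)$ with $\beta_j\ge0$ for $j=1,\dots,m$.

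Put $S_0:=L$, and let $[-\rho,\rho]$ be the intersection of the horizontal projections of $S_0,\dots,S_m$. Over this interval, $S_j$ coincides with

$$\Pi(f_j):=\{(\xi,\zeta)\mid|\xi|\le\rho,\ -f_j(-\xi)\le\zeta\le f_j(\xi)\}$$

for a concave piecewise affine function $f_j$. Adding vertical chords shows that $P=\Pi(f_*)$, where $f_*:=f_0+\sum_{j\ge1}\beta_jf_j$.

Let $-\rho=\xi_0<\dots<\xi_r=\rho$ include the breakpoints of all the $f_j$, with $r=0$ if $\rho=0$. For $f\in\{f_*,f_0,\dots,f_m\}$, following half of the boundary of $\Pi(f)$ gives the generators

$$\tfrac12\big(0,\;f(\rho)+f(-\rho)\big),\qquad\tfrac12\big(\xi_k-\xi_{k-1},\;f(\xi_k)-f(\xi_{k-1})\big),\quad k=1,\dots,r.$$

The first row $\omega$ of this generator matrix does not depend on $f$, and its second row $\ell(f)$ is linear in $f$. Let $Y$ have rows $\omega$ and $\ell(f_*)$, and let $V$ have rows $\ell(f_1),\dots,\ell(f_m)$. Then $Z(Y)=P$. For $\|a\|\le1$, we have $(\omega a,\ell(f_j)a)\in S_j$ for each $j$, and

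$$Ya+BVa=(\omega a,\;\ell(f_0)a)\in L.$$

Hence $(Ya,Va)\in\mathcal G$. ∎
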